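# Functions Generated by the Fischer-Burmeister SDC Complementarity Function and Linear Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Sun proved that the Fischer-Burmeister complementarity functions are strongly semismooth by expressing them through the absolute value of a larger symmetric matrix. We ask which functions can be reached in this way, that is, by composing finitely many linear maps and matrix Fischer-Burmeister functions. Let $f$ be continuous, semialgebraic and positively homogeneous. We prove that $f$ has such an expression near every point outside some algebraic hypersurface if and only if it is a root of a form $P(x,T)$ whose roots in $T$ are all real and $O(\|x\|)$. Two Fischer-Burmeister functions then suffice locally. If, in addition, the leading coefficient of $P$ has no real zero other than the origin, then one finite expression is valid on the whole space. This settles the global question in two variables. In every dimension, it shows that the eigenvalues of any hyperbolic polynomial have such an expression. We also show that every continuous piecewise polynomial function is such an expression in polynomials.

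## 1. Introduction

We write $\mathcal S^p$ for the space of real symmetric $p\times p$ matrices. Matrices carry the Frobenius norm and vectors the Euclidean norm. For $X\in\mathcal S^p$, the matrix $X_+$ is obtained by replacing the negative eigenvalues of $X$ by zero, and $|X|=X_++(-X)_+$. The Fischer-Burmeister (FB) function of the semidefinite cone (SDC) is

$$\Phi^{\rm sdc}_{\rm FB}(X,Y):=X+Y-\sqrt{X^2+Y^2},\qquad X,Y\in\mathcal S^p. \tag{1}$$

Sun and Sun [20] derived its strong semismoothness from the identity

$$G^{\rm mat}(A):=\sqrt{AA^T}=\pi(|\Xi(A)|),\qquad \Xi(A):=\begin{bmatrix}0&A\\A^T&0\end{bmatrix}, \tag{2}$$

where $\pi$ extracts the upper left block. The identity holds for real matrices $A$ of any shape, because $\Xi(A)^2=\operatorname{diag}(AA^T,A^TA)$. They treated the second order cone by combining (2) with the operator $N(z):=\|z\|I-zz^T/\|z\|$.

To describe the scope of this method, call a map between Euclidean spaces a *layer* if it has the form

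$$x\mapsto L_1\big((L_0x)_+\big), \tag{3}$$

where $L_0:\mathbb R^d\to\mathcal S^p$ and $L_1:\mathcal S^p\to\mathbb R^e$ are linear and $p$ is arbitrary. By (2), $\Phi^{\rm sdc}_{\rm FB}$ is a layer. Conversely, $X_+=-\frac12\Phi^{\rm sdc}_{\rm FB}(-X,0)$. So a layer is the same thing as one FB function placed between two linear maps. We call a map *representable* if it is a composition of finitely many layers.

A representable map is semialgebraic, positively homogeneous of degree one and globally Lipschitz continuous. It is also strongly semismooth, since $X\mapsto X_+$ has this property [19] and composition preserves it [5]. If only diagonal matrices are allowed in (3), one obtains exactly the continuous, positively homogeneous, piecewise linear maps; see [17]. With full matrices the answer turns out to be algebraic. Let

$$P(x,T)=a_0(x)T^m+a_1(x)T^{m-1}+\dots+a_m(x),\qquad m\ge1,\quad a_0\neq0, \tag{4}$$

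be a real form, that is, a homogeneous polynomial in $(x,T)\in\mathbb R^d\times\mathbb R$. We call $P$ *admissible* if there is a constant $C$ such that, for every real $x$ with $a_0(x)\ne0$, all complex roots of $P(x,\cdot)$ are real and have absolute value at most $C\|x\|$. A function $f$ is a *root* of $P$ if $P(x,f(x))=0$ on the domain of $f$.

The best known admissible forms come from hyperbolic polynomials. A form $h$ is hyperbolic with respect to $e$ if $h(e)\ne0$ and $h(Te-x)$ has only real roots for all real $x$. These roots are called the eigenvalues of $x$. In three variables they are the eigenvalues of a symmetric matrix depending linearly on $x$ [6, 13]. In more variables this can fail for every power of $h$ [4]. There are substitutes if one allows denominators [15], or an additional factor when $h$ has no real singularities [11]. On the other hand, the recent preprint [16] announces hyperbolicity cones with no semidefinite lift at all.

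Our purpose is to show that admissible forms govern representability. Section 2 develops a calculus, in which the operator $N$ supplies multiplication. Section 3 treats continuous, semialgebraic, positively homogeneous functions. We prove that such a function is representable near generic points exactly when it is a root of an admissible form, and that two layers then suffice. Section 4 contains the main result: if $a_0(x)\neq0$ for all $x\ne0$, then every continuous, positively homogeneous root of an admissible form is representable on all of $\mathbb R^d$, whatever multiple roots occur. This gives a complete characterization for $d=2$, and it covers the eigenvalues of all hyperbolic polynomials. For $d\ge3$ we do not obtain a necessary and sufficient condition for global representability.

Two ingredients come from earlier work. The passage from a polynomial with real roots to a symmetric matrix over a field goes back to Krakowski [10]; we use Hermite matrices, as in [15]. The alternation between splitting and rescaling such a polynomial is due to Alekseevsky, Kriegl, Losik and Michor [1] for one parameter, and Kurdyka and Paunescu [12] combined it with blow-ups for several parameters. Those two papers study the regularity of roots. Here we show that both steps can be carried out exactly by layers.

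## 2. A Calculus for Representable Maps

Linear maps are layers, since $t=t_+-(-t)_+$. Block diagonal matrices show that pairs and linear combinations of layers are layers. The same then holds for representable maps.

For a column vector $z$, identity (2) gives two layers:

$$G^{\rm mat}(z^T)=\|z\|,\qquad G^{\rm mat}(z)=\frac{zz^T}{\|z\|}=\|z\|I-N(z), \tag{5}$$

with the value $0$ at $z=0$. For $z\neq0$, the matrix $tI+\Xi(z^T)$ has the eigenvectors $(1,\pm z/\|z\|)$ with eigenvalues $t\pm\|z\|$. This gives a third layer:

$$\text{the first column of } |tI+\Xi(z^T)| \text{ is } \Big(\|z\|,\ t\frac{z}{\|z\|}\Big)\quad\text{if } |t|\le\|z\|. \tag{6}$$

**Lemma 2.1.** *If $f,g:\mathbb R^d\to\mathbb R$ are representable, then so is $f(x)g(x)/\|x\|$, with the value $0$ at $x=0$.*

*Proof.* We claim that for every representable $F$ there are a representable $\tilde F$ and $c>0$ with

$$\|F(x)\|^2+\|\tilde F(x)\|^2=c^2\|x\|^2 .$$

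For linear $F$, take $c$ large and $\tilde F=(c^2I-F^TF)^{1/2}$. For $F(X)=X_+$, take $\tilde F(X)=(-X)_+$ and $c=1$. For $F=F_2\circ F_1$, take $\tilde F=(\tilde F_2\circ F_1,\ c_2\tilde F_1)$ and $c=c_1c_2$. This proves the claim.

Apply it to $F=(f,g)$ and put $z=(f,g,\tilde F)$. Then $\|z\|=c\|x\|$, so the $(1,2)$ entry of $G^{\rm mat}(z)$ is $fg/(c\|x\|)$. □

Let $\Sigma$ be a sphere of positive radius centered at the origin, and let $\Omega\subset\Sigma$. A map $h$ defined on $\Omega$ is *representable on $\Omega$* if it is the restriction of a representable map. It is *representable near $x_0\in\Sigma$* if it is representable on $\Omega\cap U$ for some neighborhood $U$ of $x_0$. The point $x_0$ need not lie in $\Omega$.

**Lemma 2.2.** *The following statements hold.*

(a) *The functions representable on $\Omega$ form an algebra that contains the polynomials.*

(b) *If $z$ is a representable map and $z(x_0)\ne0$, where $x_0\in\Sigma$, then the restriction of $z/\|z\|$ to $\Sigma$ is representable near $x_0$.*

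(c) *If $\Omega$ is a real algebraic set and the polynomial $p$ is positive on $\Omega$, then $p^{-1/2}$ is representable on $\Omega$.*

(d) *If $h$ is representable near each point of a compact set $K\subset\Sigma$, then $h$ is representable on $\Omega\cap U$ for some neighborhood $U$ of $K$.*

*Proof.* Since $\|x\|$ is constant on $\Sigma$, part (a) follows from (5) and Lemma 2.1. For (b), use (6) with a small positive constant $t$.

By Schmüdgen's theorem [18], a polynomial that is positive on a compact real algebraic set agrees there with a sum of squares of polynomials. In (c) we can therefore write $p=\varepsilon^2+\sum q_i^2$ on $\Omega$, with $\varepsilon>0$. Formula (6) with $t=\varepsilon$ and $z=(\varepsilon,q_1,q_2,\dots)$ produces $\varepsilon^2/\sqrt p$.

For (d), cover $K$ by finitely many open balls $B(x_i,\delta_i)$ such that $h$ agrees with a representable $F_i$ on $\Omega\cap B(x_i,2\delta_i)$. Let $\eta_i$ be a continuous piecewise affine function of $\|x-x_i\|^2$ that equals $1$ on the smaller ball and $0$ outside the larger one. By (a), the map

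$$\sum_i\Big(\eta_i\prod_{j<i}(1-\eta_j)\Big)F_i$$

is representable on $\Sigma$. It equals $h$ on $\Omega\cap\bigcup_iB(x_i,\delta_i)$. □

## 3. Representability at Generic Points

A property holds at *generic* points of $\mathbb R^d$ if it holds outside the zero set of a nonzero polynomial. A *Nash* function is an analytic semialgebraic function. We use three standard facts [3].

- A semialgebraic function on $\mathbb R^d$ is Nash on each of finitely many connected open semialgebraic sets whose union is dense.
- The Nash functions on such a set form an integral domain that is algebraic over $\mathbb R[x]$.
- A rational function that is nonnegative at generic points is a sum of squares of rational functions (Artin's theorem).

**Proposition 3.1.** *Let $f$ be a Nash function on a connected open semialgebraic set. Suppose that $f$ agrees with a representable function on some nonempty open subset. Then the minimal polynomial of $f$ over $\mathbb R(x)$, multiplied by a suitable form in $x$, is an admissible form.*

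*Proof.* Write the representation as

$$X_1=L_0x,\qquad Y_i=(X_i)_+,\qquad X_{i+1}=L_iY_i,\qquad f=L_kY_k .$$

Interpolating $t\mapsto t_+$ at the distinct eigenvalues of $X_i(x)$ gives semialgebraic functions $c_{ij}(x)$ such that

$$Y_i=\sum_jc_{ij}X_i^{\,j},\qquad Y_i(Y_i-X_i)=0. \tag{7}$$

Choose a ball on which the representation is valid and on which the $c_{ij}$ and all matrix entries are Nash. For a suitable nonzero polynomial $q$, these functions generate a ring $R$ that is integral over $R_0:=\mathbb R[x,1/q]$. The ring $R_0$ is integrally closed. Hence the monic minimal polynomial $P_0$ of $f$ lies in $R_0[T]$, and $R_0[f]\cong R_0[T]/(P_0)$.

Let $\xi\in\mathbb R^d$ be any point with $q(\xi)\ne0$, and let $t$ be a complex root of $P_0(\xi,\cdot)$. The homomorphism $R_0[f]\to\mathbb C$ given by $x\mapsto\xi$, $f\mapsto t$ extends, by integrality, to a homomorphism $\varphi:R\to\mathbb C$. We apply $\varphi$ to matrices entrywise.

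The matrix $\varphi(X_1)=L_0\xi$ is real and symmetric. Suppose that the same is true of $\varphi(X_i)$. By the first relation in (7), $\varphi(Y_i)$ is diagonal in a real orthonormal eigenbasis of $\varphi(X_i)$. By the second, each of its diagonal entries is either $0$ or the corresponding eigenvalue of $\varphi(X_i)$. Thus $\varphi(Y_i)$ is real and symmetric, and $\|\varphi(Y_i)\|\le\|\varphi(X_i)\|$. By induction, $t=L_k\varphi(Y_k)$ is real and $|t|\le C\|\xi\|$, where $C$ is the product of the operator norms of the $L_i$.

Let $m=\deg P_0$. For $s$ near $1$, the monic polynomial $s^{-m}P_0(sx,sT)$ annihilates $f$ on an open set, because representable functions are positively homogeneous. It therefore equals $P_0$. So the coefficient of $T^{m-j}$ in $P_0$ is homogeneous of degree $j$, and clearing denominators gives a form (4). Its roots are real and bounded by $C\|x\|$ at generic points. By continuity, the same holds wherever $a_0\neq0$. □

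The restriction is global even though the hypothesis is local. For instance, neither $\sqrt{x_1x_2}$ nor $x_1^2/x_2$ agrees with a representable function on any nonempty open subset of the positive quadrant.

For the converse, let $\mathbb K:=\mathbb R(x_2/x_1,\dots,x_d/x_1)$ be the field of homogeneous rational functions of degree zero.

**Lemma 3.2.** *Let $b\in\mathbb K$ be bounded, and let $\ell$ be a linear form. Near a generic point, $\ell b$ agrees with a layer.*

*Proof.* We may assume $0\le b\le1$. Write both $b$ and $1-b$ as sums of squares in $\mathbb K$ and clear denominators. This gives forms $z_1,\dots,z_n$ of a common degree $k\ge1$ and an index $s$ such that

$$b=(z_1^2+\dots+z_s^2)/\|z\|^2 .$$

Choose linear functionals $\zeta_i$ on $(\mathbb R^d)^{\otimes k}$ with $\zeta_i(x^{\otimes k})=z_i(x)$. Consider the following conditions on tensors $v_1,\dots,v_n\in(\mathbb R^d)^{\otimes k}$:

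- applying $u\mapsto x\wedge u$ to any one tensor factor of any $v_i$ gives zero;
- $x_l\,(\zeta_i(v_j)-\zeta_j(v_i))=0$ for all $i,j,l$.

They form a system $A(x)v=0$ in which $A(x)$ is linear in $x$. Suppose $z(x)\ne0$. The first condition says that $v_i=t_ix^{\otimes k}$ for scalars $t_i$, and the second says that $t$ is parallel to $z(x)$. So $\ker A(x)$ is the line spanned by $(z_i(x)x^{\otimes k})_i$.

Let $\Pi(x)$ be the orthogonal projector onto $\ker\Xi(A(x))$. Its lower right block is the projector onto $\ker A(x)$. Hence $b(x)$ is the sum of a fixed set of diagonal entries of $\Pi(x)$.

Fix $x_0$ with $z(x_0)\ne0$. Near $x_0$ the matrix $\Xi=\Xi(A(x))$ has constant rank, so its nonzero eigenvalues exceed some $\gamma>0$ in absolute value. If $0<\ell(x_0)<\gamma$, then near $x_0$

$$(\Xi+\ell I)_+-2\,\Xi_++(\Xi-\ell I)_+=\ell\,\Pi .$$

The left side is a layer. Since the forms $\ell$ with $0<\ell(x_0)<\gamma$ span all linear forms, the lemma follows. □

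We can now characterize generic representability.

**Theorem 3.3.** *Let $f:\mathbb R^d\to\mathbb R$ be continuous, semialgebraic and positively homogeneous. The following are equivalent.*

(a) *The points near which $f$ agrees with some representable function are dense.*

(b) *The function $f$ is a root of an admissible form.*

(c) *Near a generic point, $f$ agrees with a composition of two layers.*

*In particular, every representable function is a root of an admissible form.*

*Proof.* Clearly (c) implies (a). Assume (a), and apply Proposition 3.1 on finitely many connected open semialgebraic sets, with dense union, on which $f$ is Nash. The product of the resulting forms is admissible, and by continuity $f$ is a root of it. This proves (b).

Assume (b), with $P$ as in (4). Let $Q\in\mathbb K[T]$ be the monic squarefree part of $P(x,x_1T)/(a_0x_1^m)$. At generic points its roots $t_1,\dots,t_n$ are real and distinct, and the $x_1t_i$ are the distinct roots of $P(x,\cdot)$. Put $v_i=(1,t_i,\dots,t_i^{n-1})^T$ and

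$$H=\sum_iv_iv_i^T,\qquad H_1=\sum_it_iv_iv_i^T .$$

Both matrices have entries in $\mathbb K$, and $H$ is positive definite at generic points. Diagonalizing $H$ by congruence and applying Artin's theorem, we get $H=A^TA$ for a rectangular matrix $A$ over $\mathbb K$. Since $v_i^TH^{-1}v_j=\delta_{ij}$, the vectors $u_i=AH^{-1}v_i$ are orthonormal. Hence

$$S:=x_1AH^{-1}H_1H^{-1}A^T=\sum_ix_1t_i\,u_iu_i^T$$

is a symmetric rational matrix, homogeneous of degree one. At generic points its nonzero eigenvalues are simple, and they are the nonzero roots of $P(x,\cdot)$.

In particular $|S_{ij}(x)|\le C\|x\|$. So in

$$S_{ij}=\sum_lx_l\cdot\frac{x_lS_{ij}}{\|x\|^2}$$

each fraction is a bounded element of $\mathbb K$. By Lemma 3.2, the map $x\mapsto(S(x),x)$ agrees with a layer near a generic point $x_0$.

We may assume that the lowest nonzero coefficient of $Q$ does not vanish at $x_0$. If $f(x_0)=0$, then $T$ divides $Q$. Since the roots of $Q$ are simple, $f$ then vanishes near $x_0$, and we are done.

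Otherwise, choose linear forms with $\ell_-(x_0)<f(x_0)<\ell_+(x_0)$ such that no other eigenvalue of $S(x_0)$ lies in $[\ell_-(x_0),\ell_+(x_0)]$. Let $k$ be the number of eigenvalues above this interval, counted with multiplicity. Near $x_0$,

$$f=\operatorname{tr}(S-\ell_-I)_+-\operatorname{tr}(S-\ell_+I)_++\ell_--k(\ell_+-\ell_-).$$

The right side is a layer in $(S,x)$, which proves (c). □

The following corollary singles out the FB function within its usual family. It also shows that a homogeneous semialgebraic function can be analytic away from the origin without being representable, as happens for $p=4$.

**Corollary 3.4.** *For $1<p<\infty$, the function $a+b-(|a|^p+|b|^p)^{1/p}$ is representable if and only if $p=2$.*

*Proof.* The case $p=2$ is (1). Suppose that the function is representable. By Rellich's theorem [7], an analytic curve $X(t)$ of symmetric matrices has analytic eigenvalues and eigenvectors. So $X(t)_+$ agrees, for small $t\ge0$, with a function analytic at $0$. By induction on the number of layers, so does $(1+t^p)^{1/p}$, and therefore $p$ is an integer.

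On the positive quadrant, $(a^p+b^p)^{1/p}$ then has the minimal polynomial $T^p-a^p-b^p$, by Eisenstein's criterion. For $p\ge3$ this polynomial has nonreal roots, contrary to Proposition 3.1. □

## 4. Global Representability

The construction of Section 3 breaks down where roots collide or denominators vanish. To pass through such points we use blow-ups. They are compatible with layers because a positively homogeneous map $F$ satisfies $\|g\|\,F(x,g/\|g\|)=F(\|g\|x,g)$, and the right side involves no division.

A *model* is a smooth closed subscheme $V$, defined over $\mathbb R$ and possibly reducible, of an affine quadric $x_1^2+\dots+x_D^2=c$ with $c>0$. Its real points form a compact analytic manifold $V_{\mathbb R}$ contained in a sphere. The elements of the coordinate ring $\mathbb R[V]$ are polynomials, so they are representable on $V_{\mathbb R}$. The irreducible components of $V$ are disjoint and are themselves models.

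At a real point, a regular system of parameters gives analytic coordinates on $V_{\mathbb R}$. So algebraic and analytic orders of vanishing agree there. In particular, an element of $\mathbb R[V]$ that vanishes identically on no component has a nowhere dense zero set in $V_{\mathbb R}$.

New models arise as follows. If $Y\subset V\times\mathbb P^{k-1}$ is a smooth closed subscheme, put

$$\widehat Y:=\{(x,\theta)\in V\times\mathbb A^k:\ \theta_1^2+\dots+\theta_k^2=1,\ (x,[\theta])\in Y\}. \tag{8}$$

The map from the quadric $\sum\theta_i^2=1$ to $\mathbb P^{k-1}$ is étale. Hence $\widehat Y\to Y$ is étale, and $\widehat Y$ is a model.

A *simple normal crossings (snc) divisor* $E$ is a finite, possibly empty, union of smooth hypersurfaces such that those through any given point are defined by distinct members $u_i$, $i\in J$, of a regular system of parameters. A smooth subvariety $Z$ has snc with $E$ if the system can be chosen so that some of its members also define $Z$. We call a set $O\subset V_{\mathbb R}$ an *orthant of $E$ at $x_0\in V_{\mathbb R}$* if near $x_0$ it coincides with $\{\varepsilon_iu_i>0,\ i\in J\}$ for some signs $\varepsilon_i$. When $x_0\notin E$, this means that $O$ is a neighborhood of $x_0$.

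We use two forms of resolution of singularities, both valid over any field of characteristic zero.

**(H1)** *Order reduction* ([8, Theorem 3.69]; see also [22]). Let $V_0$ be a smooth irreducible variety, $E_0$ an snc divisor, $\mathcal I_0$ a nonzero ideal sheaf and $w\ge1$ an integer. There is a finite sequence of blow-ups $V_{i+1}\to V_i$ with the following properties.

- The center $Z_i$ is smooth, has snc with $E_i$, and lies in the set where $\mathcal I_i$ has order at least $w$. Centers of codimension one are allowed.
- $E_{i+1}$ is the reduced preimage of $E_i\cup Z_i$.
- $\mathcal I_{i+1}$ is the pull-back of $\mathcal I_i$ divided by the $w$th power of the exceptional ideal.
- The last ideal has order less than $w$ everywhere.

**(H2)** *Log resolution* ([2, 21]; see also [9, Theorem 10.45]). Let $W$ be an integral variety with a reduced divisor $D$. There are a smooth variety $Y$ with an snc divisor and a projective birational morphism $Y\to W$ with the following property. Over the open set where $W$ is smooth and $D$ is snc, the morphism is an isomorphism that matches the two divisors.

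**Lemma 4.1.** *Let $V$ be an irreducible model with an snc divisor $E$. Let $f_1,\dots,f_s\in\mathbb R[V]$ be not all zero, and let $w_1,\dots,w_s$ be positive integers. Then there are a model $V^*$ with an snc divisor $E^*$, a morphism $\beta:V^*\to V$, elements $\rho,f_1^*,\dots,f_s^*\in\mathbb R[V^*]$ and a set $V^+\subset\{y\in V^*_{\mathbb R}:\rho(y)>0\}$ with the following properties.*

(i) *We have $f_i\circ\beta=\rho^{w_i}f_i^*$, and $\{\rho\ne0\}$ is dense in $V^*_{\mathbb R}$. At each point of $V^*_{\mathbb R}$, some $f_i^*$ has order less than $w_i$.*

(ii) *There is a representable map $\Psi$ with $\Psi(\beta(y))=\rho(y)\,y$ for all $y\in V^+$. On $V_{\mathbb R}\setminus\beta(V^+)$, the map $\Psi$ and all the $f_i$ vanish.*

(iii) *Let $y_0\in V^*_{\mathbb R}$, and let $O$ be an orthant of $E$ at $\beta(y_0)$. Then $V^+\cap\beta^{-1}(O)$ is either empty near $y_0$ or an orthant of $E^*$ at $y_0$.*

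*Proof.* Let $w=\prod w_i$, and let $\mathcal I$ be generated by the $f_i^{w/w_i}$. This ideal has order at least $w$ at a point exactly when each $f_i$ has order at least $w_i$ there. By (H1) it has an order reduction with nowhere dense centers. We prove the conclusion, for irreducible and reducible models alike, by induction on the length of such a sequence. If the length is zero, take $V^*=V$, $\rho=1$, $V^+=V_{\mathbb R}$ and $\Psi=\mathrm{id}$.

Otherwise, let $g=(g_1,\dots,g_k)$ generate the ideal of the first center $Z$. The blow-up $Y$ along $Z$ is a smooth closed subscheme of $V\times\mathbb P^{k-1}$ on which $g_i\theta_j=g_j\theta_i$. Let $V'=\widehat Y$, let $E'$ be the reduced preimage of $E\cup Z$, and put $r=\sum g_i\theta_i\in\mathbb R[V']$.

Then $g=r\theta$. So $r$ generates the pull-back of the exceptional ideal, and

$$\{x'\in V'_{\mathbb R}:r(x')>0\}=\{(x,g(x)/\|g(x)\|):x\in V_{\mathbb R},\ g(x)\ne0\}, \tag{9}$$

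with $r=\|g(x)\|$ on this set. In $\mathbb R[V']$, the element $r^w$ divides $f_i^{w/w_i}$. Since $V'$ is normal, $f_i=r^{w_i}f_i'$ for some $f_i'\in\mathbb R[V']$.

The remaining blow-ups pull back along the étale map $V'\to Y$ to a shorter order reduction for the $f_i'$ and $E'$. The induction hypothesis supplies $V^*$, $E^*$, $\beta'$, $\rho'$, $f_i^*$, $V'^+$ and $\Psi'$. Let $\beta$ be $\beta'$ followed by the projection to $V$, and set

$$\rho=(r\circ\beta')\rho',\qquad V^+=\{y\in V'^+:r(\beta'(y))>0\}.$$

All the morphisms used are étale on dense open sets, so $\rho$ vanishes identically on no component of $V^*$. This gives (i).

By Lemma 2.2(a), there is a representable $\Psi$ with

$$\Psi(x)=\Psi'\big(\|g(x)\|\,x,\ g(x)\big),\qquad x\in V_{\mathbb R}.$$

If $g(x)=0$, then $\Psi(x)=0$, and all $f_i(x)$ vanish because $x\in Z$. If $g(x)\ne0$, let $x'$ be the point of (9) over $x$. Then $\Psi(x)=r(x')\Psi'(x')$ and $f_i(x)=r(x')^{w_i}f_i'(x')$. Moreover, $x\in\beta(V^+)$ exactly when $x'\in\beta'(V'^+)$. So (ii) follows from the induction hypothesis.

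For (iii), put $O'=\{(x,\theta)\in V'_{\mathbb R}:x\in O,\ r>0\}$. It suffices to show that $O'$ is empty near $x_0'=\beta'(y_0)$ or is an orthant of $E'$ there. This is clear if $x_0=\beta(y_0)\notin Z$, since the projection is then a local diffeomorphism and $r(x_0')\ne0$.

If $x_0\in Z$, choose coordinates at $x_0$ with $Z=\{u_i=0,\ i\in C\}$ and $O=\{\varepsilon_iu_i>0,\ i\in J\}$. For some $j\in C$, the function $u_j$ is a unit multiple of $r$ near $x_0'$. Put $v_i=u_i/u_j$ for $i\in C\setminus\{j\}$. Then $u_j$, the $v_i-v_i(x_0')$ and the $u_i$ with $i\notin C$ are coordinates at $x_0'$. The components of $E'$ through $x_0'$ have the equations

- $u_j$;
- $v_i$, for $i\in(J\cap C)\setminus\{j\}$ with $v_i(x_0')=0$;
- $u_i$, for $i\in J\setminus C$.

The condition $r>0$ fixes the sign of $u_j$. Given that sign, the inequalities defining $O$ fix the signs of all other equations in this list. Each remaining inequality is identically true or identically false on $\{r>0\}$ near $x_0'$. This proves (iii). □

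The first application extends (2) from matrices of the form $AA^T$ to all positive semidefinite polynomial matrices on a model.

**Proposition 4.2.** *Let $V$ be a model, and let $B$ be a symmetric $n\times n$ matrix over $\mathbb R[V]$ that is positive semidefinite on $V_{\mathbb R}$. Then $\sqrt B$ is representable on $V_{\mathbb R}$.*

*Proof.* We use induction on $n$, for all models at once. The case $n=0$ is empty. By Lemma 2.2(d), we may assume that $V$ is irreducible and $B\ne0$. Apply Lemma 4.1 to the entries of $B$, with all weights equal to $2$ and $E=\emptyset$. Then $B\circ\beta=\rho^2B^*$, and $B^*$ is positive semidefinite on $V^*_{\mathbb R}$ by density.

A smooth positive semidefinite matrix function on a manifold has zero derivative wherever it vanishes. So Lemma 4.1(i) shows that $B^*$ vanishes nowhere on $V^*_{\mathbb R}$. That is, $\tau:=\operatorname{tr}B^*>0$ there.

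Let $b_i$ be the $i$th column of $B^*$, and put $B_i:=B^*_{ii}B^*-b_ib_i^T$. This matrix is positive semidefinite by the Cauchy-Schwarz inequality, and its $i$th row and column vanish. By induction, $\sqrt{B_i}$ is representable on $V^*_{\mathbb R}$. Since $\tau B^*=(B^*)^2+\sum_iB_i$, we have

$$\sqrt{B^*}=\tau^{-1/2}\,G^{\rm mat}\big(\big[\,B^*\ \ \sqrt{B_1}\ \cdots\ \sqrt{B_n}\,\big]\big).$$

By (2) and Lemma 2.2(a) and (c), $\sqrt{B^*}$ agrees on $V^*_{\mathbb R}$ with a representable map $F$.

If $x=\beta(y)$ with $y\in V^+$, then $F(\Psi(x))=\rho(y)F(y)=\sqrt{B(x)}$. At the other points of $V_{\mathbb R}$, both $\Psi$ and $B$ vanish. Hence $\sqrt B=F\circ\Psi$ on $V_{\mathbb R}$. □

We turn to roots of polynomials. After a blow-up, a continuous root is known only on one side of the exceptional divisor, so we state the next result for orthants.

**Proposition 4.3.** *Let $V$ be a model with an snc divisor $E$, and let $O$ be an orthant of $E$ at $x_0\in V_{\mathbb R}$. Let $P\in\mathbb R[V][T]$ be monic, with only real roots at every point of $V_{\mathbb R}$. Then every continuous root $f:O\to\mathbb R$ of $P$ is representable near $x_0$.*

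*Proof.* We use induction on $m=\deg P$, for all models at once. For $m=1$, the function $f$ is a polynomial. Let $m\ge2$, and let $\lambda_1(x)\ge\dots\ge\lambda_m(x)$ be the roots of $P$ at $x\in V_{\mathbb R}$.

*Case 1: $\lambda_j(x_0)>\lambda_{j+1}(x_0)$ for some $j$.*

We first construct a model on which $P$ factors. Consider the scheme of triples $(x,P_1,P_2)$ such that $x\in V$ and $P(x,\cdot)=P_1P_2$, where $P_1$ and $P_2$ are monic of degrees $j$ and $m-j$. It is finite over $V$. It is étale over $V$ where the factors are coprime, since the Jacobian of multiplication is their resultant up to sign.

For $x\in V_{\mathbb R}$ and a $j$-element set $I\subset\{1,\dots,m\}$, let $\omega_I(x)$ be the triple with $P_1=\prod_{i\in I}(T-\lambda_i(x))$. It depends continuously on $x$. Put $I_0=\{1,\dots,j\}$ and $\omega_0=\omega_{I_0}(x_0)$.

The scheme is étale over $V$ at $\omega_0$. So exactly one irreducible component $W$ passes through $\omega_0$, and we give it the reduced structure. Near $\omega_0$, the variety $W$ is smooth and the preimage of $E$ is snc. Apply (H2) to $W$ and this preimage, obtaining $Y\to W$. Since $Y$ is projective over the affine scheme $V$, it embeds as a closed subscheme of some $V\times\mathbb P^{k-1}$.

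The model $\widehat Y$ of (8) inherits an snc divisor from $Y$. Over $\mathbb R[\widehat Y]$ we have $P=P_1P_2$. Both factors have only real roots at every real point of $\widehat Y$, because $P$ does.

Near $\omega_0$, the map $W\dashrightarrow Y\to\mathbb P^{k-1}$ is given by a vector $g$ of polynomials in $x$ and the coefficients of $P_1,P_2$, with $g(\omega_0)\ne0$. Therefore

$$\sigma(x):=\Big(x,\ \frac{g(\omega_{I_0}(x))}{\|g(\omega_{I_0}(x))\|}\Big)$$

is a continuous section of $\widehat Y_{\mathbb R}\to V_{\mathbb R}$ near $x_0$. This projection is étale at $\sigma(x_0)$. Hence $\sigma$ is a local diffeomorphism, and it carries $O$ to an orthant at $\sigma(x_0)$.

We claim that $\sigma$ is representable near $x_0$. Let $n=\binom mj$, and for each $j$-element set $I$ put

$$\mu_I=\sum_{i\in I}\lambda_i,\qquad v_I=(1,\mu_I,\dots,\mu_I^{n-1})^T,\qquad \Delta_I=\prod_{I'\ne I}(\mu_I-\mu_{I'}).$$

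Let $c_I\in\mathbb R^n$ be the coefficient vector of $\prod_{I'\ne I}(T-\mu_{I'})$. Then $c_I^Tv_I=\Delta_I$ and $c_I^Tv_{I'}=0$ for $I'\ne I$, even if some of the $\mu_I$ coincide.

Let $\phi$ be any polynomial in $x$ and the coefficients of $P_1,P_2$. The matrices

$$H=\sum_Iv_Iv_I^T,\qquad C_\phi=\sum_I\phi(\omega_I)\,c_Ic_I^T$$

are invariant under permutations of $\lambda_1,\dots,\lambda_m$, so their entries are polynomials in $x$. The vectors $\sqrt H\,c_I$ are pairwise orthogonal, with squared lengths $\Delta_I^2$. Hence

$$\operatorname{tr}\big(\sqrt H\,C_\phi\sqrt H\big)_+=\sum_I\Delta_I^2\,\max\{\phi(\omega_I),0\}. \tag{10}$$

By Proposition 4.2 and Lemma 2.2(a), this function is representable on $V_{\mathbb R}$.

At $x_0$ we have $\mu_{I_0}>\tau>\mu_I$ for some constant $\tau$ and all $I\neq I_0$. Let $\mu$ denote the sum of the roots of $P_1$, which is minus one of its coefficients. Take $\kappa$ large and $x$ near $x_0$. Then both $\phi=\kappa(\mu-\tau)+g_i$ and $\phi=\kappa(\mu-\tau)$ are positive at $\omega_{I_0}(x)$ and negative at all other $\omega_I(x)$.

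Subtracting these two instances of (10) shows that $\Delta_{I_0}^2\,g_i(\omega_{I_0})$ is representable near $x_0$ for each $i$. Since $\Delta_{I_0}(x_0)\ne0$, the claim follows from Lemma 2.2(b).

Near $x_0$, a constant separates the $j$ largest roots from the others. Also, $O$ meets arbitrarily small neighborhoods of $x_0$ in connected sets. So near $x_0$ the continuous function $f$ is a root of one and the same factor, $P_1$ or $P_2$. By the induction hypothesis on $\widehat Y$, the function $f\circ\sigma^{-1}$ agrees near $\sigma(x_0)$ with a representable $F$. Thus $f=F\circ\sigma$ is representable near $x_0$.

*Case 2: all roots coincide at $x_0$.*

Replace $V$ by its component through $x_0$. The mean of the roots is a polynomial. After subtracting it, we may assume that

$$P=T^m+a_2T^{m-2}+\dots+a_m .$$

If all $a_k$ are zero, then $f=0$. Otherwise, apply Lemma 4.1 to $a_2,\dots,a_m$ with weights $2,\dots,m$, and let $P^*=T^m+\sum_ka_k^*T^{m-k}$. Where $\rho\ne0$, the roots of $P^*$ are those of $P$ divided by $\rho$. By density, they are real on all of $V^*_{\mathbb R}$.

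Suppose that all roots of $P^*$ coincide at some $y_0\in V^*_{\mathbb R}$. They then vanish there, because their sum is zero. The sum of their squares is the nonnegative analytic function $-2a_2^*$, which must therefore be $O(\|y-y_0\|^2)$. So each root is $O(\|y-y_0\|)$, and $a_k^*=O(\|y-y_0\|^k)$ for all $k$. This contradicts Lemma 4.1(i). Hence Case 1 applies to $P^*$ at every real point.

On $O^*:=V^+\cap\beta^{-1}(O)$, the function $f^*:=(f\circ\beta)/\rho$ is a continuous root of $P^*$. By Lemma 4.1(iii) and Case 1, it is representable near each point of the compact real fiber over $x_0$. By Lemma 2.2(d) and the compactness of $V^*_{\mathbb R}$, there are a neighborhood $U$ of $x_0$ and a representable $F$ such that $f^*=F$ on $O^*\cap\beta^{-1}(U)$.

Let $x\in O\cap U$. If $x=\beta(y)$ with $y\in V^+$, then $F(\Psi(x))=\rho(y)F(y)=f(x)$. Otherwise $\Psi(x)=0$ and $P(x,T)=T^m$, so again $F(\Psi(x))=0=f(x)$. Thus $f=F\circ\Psi$ on $O\cap U$. □

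We now obtain the main result.

**Theorem 4.4.** *Let $P$ be an admissible form (4) such that $a_0(x)\ne0$ for all real $x\ne0$. Then every continuous, positively homogeneous root $f:\mathbb R^d\to\mathbb R$ of $P$ is representable.*

*Proof.* The unit sphere is the real locus of a model. On it, $a_0f$ is a continuous root of

$$T^m+a_1T^{m-1}+a_0a_2T^{m-2}+\dots+a_0^{m-1}a_m ,$$

which has only real roots. By Proposition 4.3 with $E=\emptyset$ and Lemma 2.2(d), $a_0f$ is representable on the sphere. By Lemma 2.2(a) and (c), so is $f=(a_0f)\,a_0\,(a_0^2)^{-1}$. Positive homogeneity extends the representation to $\mathbb R^d$. □

The proof gives no explicit bound on the number or size of the layers.

For $d\ge3$, global representability lies strictly between the conditions of Theorems 3.3 and 4.4. The function

$$f(x)=\frac{x_1^3x_2x_3}{x_1^4+x_2^2x_3^2},$$

extended by zero, satisfies $|f|\le|x_1|/2$ and is a continuous root of an admissible form. It is not Lipschitz continuous, since $f(t,t^2,1)-f(t,0,1)=t/2$, so it is not representable.

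In the other direction, $x_1^2/\sqrt{x_1^2+x_2^2}$ is a layer on $\mathbb R^3$ by (5). Every form of which it is a root is divisible by $(x_1^2+x_2^2)T^2-x_1^4$, so the leading coefficient of that form vanishes at $(0,0,1)$.

In two variables there is no such gap.

**Corollary 4.5.** *A function $f:\mathbb R^2\to\mathbb R$ is representable if and only if it is continuous, positively homogeneous and a root of an admissible form.*

*Proof.* Necessity is part of Theorem 3.3. Conversely, if (4) is admissible, then each $a_k/a_0$ is bounded on the unit circle. In lowest terms its denominator is therefore a binary form with no real linear factor, and such a form has no real zero other than the origin. Multiply $P/a_0$ by the product of these denominators. By continuity, the resulting form is admissible and has $f$ as a root. Theorem 4.4 applies to it. □

Taking $P(x,T)=h(Te-x)$, whose leading coefficient is the constant $h(e)$, gives the next corollary.

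**Corollary 4.6.** *Let $h$ be a form of degree $m\geq1$ on $\mathbb R^d$ that is hyperbolic with respect to $e$. Then its ordered eigenvalue map $x\mapsto(\lambda_1(x),\dots,\lambda_m(x))$ is a finite composition of linear maps and matrix FB functions. In particular, the closed hyperbolicity cone $\{\lambda_m\ge0\}$ is defined by one representable function.*

This does not conflict with [16]. The graph of a layer is in general not convex, so a representation is not a semidefinite lift.

Our last result drops homogeneity. If only diagonal matrices were allowed in (3), its second assertion would be the Pierce-Birkhoff conjecture, which Mahé [14] proved for $d\le2$. With full matrices it holds in every dimension.

**Corollary 4.7.** *Let $P\in\mathbb R[x][T]$ be monic in $T$, with only real roots for every $x\in\mathbb R^d$. Then every continuous root $f:\mathbb R^d\to\mathbb R$ of $P$ has the form $F\circ p$, where $p$ is a polynomial map and $F$ is representable. In particular, this holds for every continuous function that agrees at each point with one of finitely many given polynomials.*

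*Proof.* Write $P=T^m+\sum_ka_kT^{m-k}$. Let $\nu=1+\|x\|^2$, and let $\iota(x)=(2x,\|x\|^2-1)/\nu$ be the inverse stereographic projection into the unit sphere of $\mathbb R^{d+1}$. The functions $1/\nu$ and $x_i/\nu$ are affine in $\iota(x)$ and vanish at the north pole.

Choose a positive integer $n$ larger than the degrees of all the $a_k$. Then each $a_k/\nu^{kn}$ is a polynomial on the sphere that vanishes at the pole. The monic polynomial with these coefficients has only real roots on the sphere. The function $f/\nu^n$, extended by zero at the pole, is a continuous root of it.

By Proposition 4.3 and Lemma 2.2(d), $f/\nu^n=F\circ\iota$ for a representable $F$. Hence $f=F(\nu^n\iota)$, and $\nu^n\iota$ is a polynomial map. For the last assertion, take $P=\prod_i(T-p_i)$, where the $p_i$ are the given polynomials. □

## References

1. Alekseevsky, D., Kriegl, A., Losik, M., Michor, P.W.: Choosing roots of polynomials smoothly. Israel J. Math. **105**, 203–233 (1998)
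2. Bierstone, E., Milman, P.D.: Canonical desingularization in characteristic zero by blowing up the maximum strata of a local invariant. Invent. Math. **128**, 207–302 (1997)
3. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, 1998
4. Brändén, P.: Obstructions to determinantal representability. Adv. Math. **226**, 1202–1212 (2011)
5. Fischer, A.: Solution of monotone complementarity problems with locally Lipschitzian functions. Math. Program. **76**, 513–532 (1997)
6. Helton, J.W., Vinnikov, V.: Linear matrix inequality representation of sets. Comm. Pure Appl. Math. **60**, 654–674 (2007)
7. Kato, T.: Perturbation Theory for Linear Operators. Second edition, Springer, 1976
8. Kollár, J.: Lectures on Resolution of Singularities. Princeton University Press, 2007
9. Kollár, J.: Singularities of the Minimal Model Program. Cambridge University Press, 2013
10. Krakowski, F.: Eigenwerte und Minimalpolynome symmetrischer Matrizen in kommutativen Körpern. Comment. Math. Helv. **32**, 224–240 (1958)
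11. Kummer, M.: Determinantal representations and Bézoutians. Math. Z. **285**, 445–459 (2017)
12. Kurdyka, K., Paunescu, L.: Hyperbolic polynomials and multiparameter real-analytic perturbation theory. Duke Math. J. **141**, 123–149 (2008)
13. Lewis, A.S., Parrilo, P.A., Ramana, M.V.: The Lax conjecture is true. Proc. Amer. Math. Soc. **133**, 2495–2499 (2005)
14. Mahé, L.: On the Pierce-Birkhoff conjecture. Rocky Mountain J. Math. **14**, 983–985 (1984)
15. Netzer, T., Plaumann, D., Thom, A.: Determinantal representations and the Hermite matrix. Michigan Math. J. **62**, 407–420 (2013)
16. OpenAI: Hyperbolicity cones without semidefinite lifts. Preprint, github.com/openai/math, October 2026
17. Ovchinnikov, S.: Max-min representation of piecewise linear functions. Beiträge Algebra Geom. **43**, 297–302 (2002)
18. Schmüdgen, K.: The K-moment problem for compact semi-algebraic sets. Math. Ann. **289**, 203–206 (1991)
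19. Sun, D., Sun, J.: Semismooth matrix-valued functions. Math. Oper. Res. **27**, 150–169 (2002)
20. Sun, D., Sun, J.: Strong semismoothness of the Fischer-Burmeister SDC and SOC complementarity functions. Math. Program. **103**, 575–581 (2005)
21. Szabó, E.: Divisorial log terminal singularities. J. Math. Sci. Univ. Tokyo **1**, 631–639 (1994)
22. Włodarczyk, J.: Simple Hironaka resolution in characteristic zero. J. Amer. Math. Soc. **18**, 779–822 (2005)
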